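# The Privacy of Objective Perturbation Beyond Linear Models: An Exact Bound via Gaussian Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Objective perturbation releases the minimizer of a regularized empirical risk to which a Gaussian linear term has been added. Its dimension-free privacy proof is valid for generalized linear models (GLMs) but has a known gap for other losses. We answer three questions left by this gap: (1) how private the mechanism is for arbitrary smooth convex losses; (2) how it must be calibrated when the Hessians have rank $r$; (3) what excess risk it can reach. For (1), we determine the worst-case Rényi privacy curve exactly. It is the curve of a Gaussian mechanism composed with a Poisson count, and it depends on the constraint set only through its Gaussian width. For (2), the noise of the Gaussian mechanism suffices in every dimension, and the necessary and sufficient regularization for $\beta$-smooth losses is $\Theta\big(\beta(\sqrt{r\log(1/\delta)}+\log(1/\delta))/\epsilon\big)$. In particular, the classical calibration fails for general constrained rank-one losses. For (3), we prove matching upper and lower bounds in high dimension.

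## 1 Introduction

Models trained on personal records can reveal those records, and differential privacy (DP) [8] is the standard way to limit this leakage. One of the oldest private methods for convex Empirical Risk Minimization (ERM) is *objective perturbation* [5]. In the Gaussian version of Kifer, Smith and Thakurta [14], the curator adds a quadratic regularizer and one random linear term to the objective, then publishes the minimizer. The method draws noise once and leaves the choice of solver open. It underlies practical systems [13, 20] and algorithms for private Stochastic Convex Optimization (DP-SCO) [2, 22].

The privacy of this mechanism is well understood only in special cases. A dimension-free guarantee for losses with rank-one Hessians was stated in [14]. Its proof treats the gradient of a loss at the output as independent of the noise, although the output is a function of the noise. Redberg, Koskela and Wang [20] and Agarwal et al. [1] found this gap and repaired it for GLMs. For general losses, the available repair increases the noise by a factor of about $\sqrt d$. The classical argument also needs regularization linear in the rank of the Hessian. The resulting excess risk is of order $d/(n\epsilon)$, whereas the optimal rate is of order $\sqrt d/(n\epsilon)$. It has been unknown whether these costs come from the mechanism or from its analysis.

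Our starting point is the utility analysis of Su, Zhao and Wang [22], which builds on [23]. It bounds the correlation between the noise and a noise-dependent point by a Gaussian width. The gap in the privacy proof concerns a correlation of the same kind, and we show that Gaussian width governs privacy too. Our contributions are as follows.

**1.** For $L$-Lipschitz, $\beta$-smooth convex losses over a set $\mathcal C$ of Gaussian width $G_{\mathcal C}$, with noise level $\sigma$ and regularization $\Lambda$, the Rényi divergence of every order $\alpha>1$ is at most
$$
\frac{\alpha L^2}{2\sigma^2}+\frac{\Lambda G_{\mathcal C}}{\sigma}\cdot\frac{(1+\beta/\Lambda)^\alpha-1-\alpha\beta/\Lambda}{\alpha-1}.
$$
Neither the dimension nor the rank appears. The expression is the exact worst case over sets of that width, constants included. We also treat unbounded sets.

**2.** For Hessians of rank at most $r$, the mechanism is dominated by a Gaussian experiment composed with a Gamma experiment. This gives the calibration in the abstract, which we prove necessary up to constants. In particular, at $\epsilon=1$ the regularization prescribed in [14] cannot give $\delta\le10^{-3}$ for all constrained rank-one losses, however much noise is added.

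**3.** Let $R$ be the diameter of $\mathcal C$ and $K=\beta R/L$. In high dimension, the best worst-case excess empirical risk of the mechanism is
$$
\Theta\Big(LR\min\Big\{1,\frac{\sqrt{(1+K)\,d\log(1/\delta)}}{n\epsilon}\Big\}\Big).
$$
Thus it attains the optimal rate for losses of any rank when $K=O(1)$, and otherwise loses a factor $\sqrt K$ for large $n$.

## 2 Related Work

Table 1 compares our guarantees with the closest earlier ones.

**Privacy of objective perturbation.** The mechanism was developed in [5] and extended to constraints and Gaussian noise in [14]. Inexact minimization is treated in [13, 2, 22]. For GLMs, [20] gives Rényi bounds and a dominating pair in the sense of [27]. Beyond GLMs, the correlation term has been bounded at a cost that grows with dimension [1, 20, 6]. Recently, Watkins and Arora [26] analyzed finitely many gradient steps on the perturbed objective, again using GLM structure to avoid the dimension. Cortild and Cartis [7] study a different, quadratic perturbation under a rank assumption. Poisson experiments appear as baselines for privacy in [18].

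**Gaussian width and optimal rates.** The works [23, 22] use Gaussian width to bound the risk of objective perturbation, and rely on the classical argument for its privacy. The rate $LR\sqrt{d\log(1/\delta)}/(n\epsilon)$ is minimax optimal for private ERM in the usual range of $\delta$ [3, 21]. Other algorithms attain it without smoothness [2, 12]. Our risk bounds concern objective perturbation itself and do not change this minimax rate.

| Analysis | Losses | Noise $\sigma$ | Regularization $\Lambda$ |
|---|---|---|---|
| [14], repaired in [20, 1] | GLM | $L\sqrt\zeta/\epsilon$ | $\beta/\epsilon$ |
| Classical proof with Cauchy–Schwarz (cf. [1, 20, 6]) | rank $r$ | $L(\sqrt d+\sqrt\zeta)/\epsilon$ | $\beta r/\epsilon$ |
| **This paper** (∗) | rank $r$ | $L\sqrt\zeta/\epsilon$ | $\beta(\sqrt{r\zeta}+\zeta)/\epsilon$ |
| **This paper** | any rank | $L\sqrt\zeta/\epsilon$ | $\beta\big((W/L)\sqrt\zeta+\zeta\big)/\epsilon$ |

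*Table 1: Sufficient parameters for $(\epsilon,\delta)$-DP, up to constants. Here $\zeta=\log(1/\delta)$, and $W\le\min\{\beta G_{\mathcal C},L\sqrt d\}$ is defined in Section 3. (∗): Both parameters are also necessary.*

## 3 Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $g\sim\mathcal N(0,I_d)$, and $\zeta=\log(1/\delta)$. The letter $c$ denotes positive absolute constants.

**Definition 1 (Privacy [8, 17]).** Two datasets are *neighbors* if one is obtained by adding a record to the other. For probability measures $P,Q$, let
$$
\mathsf H_\epsilon(P\|Q)=\sup_E\{P(E)-e^\epsilon Q(E)\},\qquad
\mathsf D_\alpha(P\|Q)=\frac1{\alpha-1}\log\mathbb E_Q\Big(\frac{dP}{dQ}\Big)^\alpha .
$$
An algorithm is $(\epsilon,\delta)$-DP if its output laws satisfy $\mathsf H_\epsilon\le\delta$ on all ordered pairs of neighbors. It is $(\alpha,\epsilon)$-Rényi DP (RDP) if they satisfy $\mathsf D_\alpha\le\epsilon$.

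We say so explicitly when neighbors instead differ by *replacement* of a record. An $(\epsilon,\delta)$-DP algorithm is $(2\epsilon,(1+e^\epsilon)\delta)$-DP under replacement. Neither divergence increases under post-processing, and $\mathsf D_\alpha$ is jointly lower semicontinuous under weak convergence [9].

**Definition 2 (Gaussian width).** For nonempty $V\subseteq\mathbb R^d$, let $G_V=\mathbb E\sup_{v\in V}\langle g,v\rangle$.

**Lemma 1 (Sudakov–Fernique, see [24]).** If $\varphi:V\to\mathbb R^d$ is $\beta$-Lipschitz, then $G_{\varphi(V)}\le\beta G_V$.

**Lemma 2 (Wills functional bound [16, 25]).** For nonempty bounded $V\subseteq\mathbb R^d$,
$$
\mathbb E\exp\Big(\sup_{v\in V}\big\{\langle g,v\rangle-\tfrac12\|v\|^2\big\}\Big)\le e^{G_V}.
$$

The following assumption is in force throughout.

**Assumption 1.** The set $\mathcal C\subseteq\mathbb R^d$ is nonempty, closed and convex. Each loss $\ell(\cdot,x)$ is twice continuously differentiable near $\mathcal C$. On $\mathcal C$ it satisfies $\|\nabla\ell\|\le L$ and $0\preceq\nabla^2\ell\preceq\beta I$, where $L,\beta>0$.

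> **Algorithm 1: Objective perturbation [14]**
>
> **Input:** Dataset $D$, parameters $\sigma,\Lambda>0$, and a data-independent lower semicontinuous convex function $\psi:\mathcal C\to\mathbb R$.
> 1. Draw $b\sim\mathcal N(0,\sigma^2I_d)$.
> 2. Return $\displaystyle\hat\theta=\arg\min_{\theta\in\mathcal C}\ \sum_{x\in D}\ell(\theta,x)+\psi(\theta)+\frac\Lambda2\|\theta\|^2-\langle b,\theta\rangle$.

Our privacy guarantees hold for every $\psi$. The lower bounds and the risk bounds take $\psi=0$.

The *gradient width* is $W=\sup_xG_{\nabla\ell(\mathcal C,x)}$. Lemma 1 and the Lipschitz bound give $W\le\min\{\beta G_{\mathcal C},L\sqrt d\}$, so $W$ is finite even when $\mathcal C=\mathbb R^d$. We write
$$
\mu=\frac L\sigma,\qquad\kappa=\frac\beta\Lambda,\qquad m=\frac{\Lambda W}{\sigma\beta}\le\frac{\Lambda G_{\mathcal C}}{\sigma},\qquad\phi(s)=(1+\kappa)^s-1-s\kappa .
$$

## 4 Privacy for General Smooth Losses

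### 4.1 Upper Bound

We first explain where the earlier approach loses. Take $\sigma=1$, and let $u(z)$ be the gradient of the extra loss at the output produced by noise $z$. A change of variables gives the privacy loss
$$
\log\det\big(I+\nabla u(z)\big)-\langle z,u(z)\rangle-\tfrac12\|u(z)\|^2 .
$$
Earlier proofs bound the first two terms separately, by about $r\kappa$ and $\mu\sqrt d$. Both terms can be large, but they cancel to first order, since Gaussian integration by parts gives $\mathbb E\operatorname{tr}\nabla u=\mathbb E\langle z,u\rangle$. This cancellation is familiar from Ramer's formula for nonlinear shifts of Gaussian measure [19].

To preserve it in higher moments, we compare a power of the likelihood ratio with the likelihood ratio of *another perturbed objective*, in which the extra loss is reweighted. This parallels the usual way of bounding moments of a Girsanov density. We choose the weight so that the new determinant dominates the power of the old one. The remaining correlation then has exactly the form of Lemma 2.

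**Theorem 1.** (a) For every $\alpha>1$, Algorithm 1 is $(\alpha,\epsilon_\alpha)$-RDP with
$$
\epsilon_\alpha=\frac{\alpha\mu^2}{2}+m\,\frac{\phi(\alpha)}{\alpha-1}.
$$
(b) If $\mathcal C$ is bounded and $\alpha\ge2$, then under replacement it is RDP of order $\alpha$ with parameter
$$
2\alpha\mu^2+\frac{\Lambda G_{\mathcal C}}{\sigma}\cdot\frac{\phi(\alpha)}{\alpha-1}.
$$

**Remark 1.** The quantity $\epsilon_\alpha$ is the Rényi divergence of $\mathcal N(\mu,1)\otimes\mathrm{Poi}((1+\kappa)m)$ from $\mathcal N(0,1)\otimes\mathrm{Poi}(m)$. When $\alpha\kappa$ is small, it is close to $\frac\alpha2\big(\frac{L^2}{\sigma^2}+\frac{\beta W}{\Lambda\sigma}\big)$.

### 4.2 Matching Lower Bound

The Poisson term describes actual leakage. On a thin box, the number of output coordinates strictly inside their intervals is nearly Poisson. One more quadratic loss multiplies its mean by $1+\kappa$.

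**Theorem 2.** Fix $L,\beta,\sigma,\Lambda,G>0$ and $\alpha>1$. Take the supremum of $\mathsf D_\alpha$ between output laws of Algorithm 1 over all dimensions, all sets with $G_{\mathcal C}\le G$, all losses and all neighbors. It equals
$$
\frac{\alpha\mu^2}{2}+\frac{\Lambda G}{\sigma}\cdot\frac{\phi(\alpha)}{\alpha-1}.
$$
Under replacement and for $\alpha\ge2$, the same holds with first term $2\alpha\mu^2$. Boxes and quadratic losses approach both suprema.

Since $W\le\beta G_{\mathcal C}$, Theorem 1(a) is also exact as a function of $W$. Exactness refers to the worst set of a given width, and a particular set may leak less.

## 5 Privacy for Low-rank Losses

We say that the losses have *rank $r$* if $\operatorname{rank}\nabla^2\ell(\theta,x)\le r$ for all $\theta\in\mathcal C$ and all $x$, where $r\ge1$ is an integer. The range of the Hessian may vary with $\theta$. Every loss has rank $d$.

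### 5.1 Upper Bound

In this case we can control the whole $(\epsilon,\delta)$ curve. We append auxiliary observations to the mechanism until its likelihood ratio has a law that does not depend on the instance. Let $\Gamma(r,\lambda)$ be the Gamma law with shape $r$ and rate $\lambda$.

**Theorem 3.** Suppose the losses have rank $r$. Let $Q$ and $P$ be the output laws on $D$ and $D\cup\{x\}$, and set
$$
Q^*=\mathcal N(0,1)\otimes\Gamma(r,1),\qquad P^*=\mathcal N(\mu,1)\otimes\Gamma(r,1+\kappa).
$$
Then $\mathsf H_\epsilon(P\|Q)\le\mathsf H_\epsilon(P^*\|Q^*)$ and $\mathsf H_\epsilon(Q\|P)\le\mathsf H_\epsilon(Q^*\|P^*)$ for every $\epsilon$.

Theorems 1 and 3 give a common calibration, in which $m$ acts as an effective rank.

**Corollary 1.** Suppose the losses have rank $r$, and let $v=\mu^2+\min\{r,m\}\kappa^2$. For every $0<\delta<1$, Algorithm 1 is $\big(v/2+\sqrt{2v\zeta}+\kappa\zeta,\ \delta\big)$-DP. In particular, for $0<\epsilon\le1$ and $\delta\le1/e$, it is $(\epsilon,\delta)$-DP whenever
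$$
\sigma\ge\frac{4L\sqrt\zeta}{\epsilon},\qquad
\Lambda\ge\frac{4\beta\zeta}{\epsilon},\qquad
\Lambda\ge\min\Big\{\frac{4\beta\sqrt{r\zeta}}{\epsilon},\ \frac{16\beta W\zeta}{\sigma\epsilon^2}\Big\}.\tag{1}
$$

### 5.2 Matching Lower Bound

**Theorem 4.** Fix $L,\beta,\sigma,\Lambda$ and $r$. Suppose Algorithm 1 is $(\epsilon,\delta)$-DP in every dimension, for every $\mathcal C$ and all losses of rank $r$. Under either notion of neighbors, the following hold.

(a) $\delta\ge e^{-\tau}(1-e^{\epsilon-\kappa\tau/2})$ for every $\tau>0$.

(b) If $0<\epsilon\le1$ and $0<\delta\le\epsilon^2/3000$, then
$$
\sigma\ge\frac{cL\sqrt\zeta}{\epsilon}\qquad\text{and}\qquad\Lambda\ge\frac{c\beta(\sqrt{r\zeta}+\zeta)}{\epsilon}.
$$

**Remark 2.** The calibration of [14] is $\Lambda=2\beta/\epsilon$. With $\epsilon=1$ and $\tau=5$, part (a) gives $\delta\ge e^{-5}(1-e^{-1/4})>10^{-3}$ for every $\sigma$. So that calibration is invalid when the rank hypothesis is imposed only on the constraint set. The same correction is needed for any threshold on $\Lambda$ that is independent of $\delta$, including those used for the exact minimizer in [2, 22]. Corollary 1 supplies it. Our example is not a GLM, so it does not conflict with [20].

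**Remark 3.** Theorem 3 is informative for GLMs too. For fixed $\alpha$ and $\mu,\kappa\to0$, the pair $(P^*,Q^*)$ with $r=1$ has Rényi divergence $(1+o(1))\alpha(\mu^2+\kappa^2)/2$ in both directions, while the bound of [20] is at least $\kappa$. At high orders the bound of [20] is the better of the two. We have shown the Gamma pair to be tight only up to constants, and we do not know whether it is exactly attained.

## 6 Excess Risk

Let $0\in\mathcal C$, let $0<R<\infty$ be the diameter of $\mathcal C$, and let $K=\beta R/L$. For $n$ records, write $\hat{\mathcal L}(\theta)=\frac1n\sum_i\ell(\theta,x_i)$. Combining Corollary 1 with the utility argument of [23, 22] gives a bound with no rank condition.

**Theorem 5.** For $0<\epsilon\le1$ and $0<\delta\le1/e$, there are $\sigma,\Lambda$ for which Algorithm 1 is $(\epsilon,\delta)$-DP and
$$
\mathbb E\hat{\mathcal L}(\hat\theta)-\min_{\mathcal C}\hat{\mathcal L}
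\le O\left(\frac{L\sqrt\zeta\,\min\{(1+K)G_{\mathcal C},\ R\sqrt{(1+K)d}\}+KLR\zeta}{n\epsilon}\right).
$$
For i.i.d. records, after increasing $\Lambda$ by $L\sqrt n/R$, the expected excess population risk obeys the same bound plus $O(LR/\sqrt n)$.

The factor $\sqrt{1+K}$ cannot be removed by a better analysis.

**Theorem 6.** Let $0<\epsilon\le1$, $0<\delta\le\epsilon^2/3000$ and $d\ge50(1+K)\zeta$. Let $\mathcal C$ be the cube of diameter $R$ centered at the origin. Suppose $\sigma,\Lambda$ make Algorithm 1 $(\epsilon,\delta)$-DP for all losses satisfying Assumption 1. Then for every $n$, some dataset of $n$ linear losses has
$$
\mathbb E\hat{\mathcal L}(\hat\theta)-\min_{\mathcal C}\hat{\mathcal L}\ \ge\ cLR\min\Big\{1,\frac{\sqrt{(1+K)d\zeta}}{n\epsilon}\Big\}.
$$

In this range $K\zeta\le\sqrt{Kd\zeta}$, and the excess risk never exceeds $LR$. Hence Theorems 5 and 6 match up to an absolute constant.

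## A Omitted Proofs in Section 4

Write $k=1+\kappa$. Dividing the objective by $\sigma$ preserves $\mu,\kappa,m$ and $\Lambda G_{\mathcal C}/\sigma$. In the proofs of Theorems 1 and 3 we therefore take $\sigma=1$, so that $L=\mu$ and $W=m\kappa$.

### A.1 Proof of Theorem 1

Call a function *admissible* if it is proper, lower semicontinuous, strongly convex, and $+\infty$ outside $\mathcal C$. For admissible $F$, let $\theta_F(z)$ minimize $F-\langle z,\cdot\rangle$. It is the unique $\theta$ with $z\in\partial F(\theta)$, and $\theta_F=\nabla F^*$ is Lipschitz.

Fix $F$ to be the objective of Algorithm 1 on a dataset $D$, without the noise term. It is admissible and $\Lambda$-strongly convex. By Rademacher's theorem, the gradient map $\theta_F$ has a Jacobian $M(z)$ almost everywhere. This Jacobian is symmetric, with $0\preceq M\preceq I/\Lambda$.

Call $f$ *smooth* if it is $C^2$ near $\mathcal C$ and its Hessian is bounded on $\mathcal C$. For such $f$, define
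$$
u_f(z)=\nabla f(\theta_F(z)),\qquad B_f(z)=M(z)^{1/2}\,\nabla^2f(\theta_F(z))\,M(z)^{1/2},
$$
$$
S_f(z)=z+u_f(z),\qquad\rho_f(z)=|\det(I+B_f(z))|\,e^{-\langle z,u_f(z)\rangle-\|u_f(z)\|^2/2}.
$$
Both $u_f$ and $B_f$ are linear in $f$. We change variables in the space of the noise, which accommodates constraints and a nonsmooth $\psi$ directly.

**Lemma 3.** Let $f$ be smooth and $F+f$ admissible. Then $S_f$ is a bijection, $\theta_{F+f}=\theta_F\circ S_f^{-1}$, and $S_f^{-1}(g)$ has density $\rho_f$ with respect to $\mathcal N(0,I)$. In particular, for measurable $\Psi\ge0$,
$$
\mathbb E[\rho_f(g)\Psi(S_f(g))]=\mathbb E\Psi(g).\tag{2}
$$

*Proof.* The functions $F$ and $F+f$ are convex, and their directional derivatives at $\theta\in\mathcal C$ differ by $\langle\nabla f(\theta),\cdot\rangle$. Hence $z\in\partial F(\theta)$ if and only if $z+\nabla f(\theta)\in\partial(F+f)(\theta)$. It follows that $\theta_{F+f}\circ S_f=\theta_F$, and that $b\mapsto b-\nabla f(\theta_{F+f}(b))$ is the two-sided inverse of $S_f$. Both maps are Lipschitz.

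Almost everywhere, the Jacobian of $S_f$ is $I+\nabla^2f(\theta_F)M$, whose determinant equals $\det(I+B_f)$. The change of variables formula for injective Lipschitz maps [10, Section 3.3] shows that $S_f^{-1}(g)$ has Lebesgue density
$$
(2\pi)^{-d/2}e^{-\|S_f(z)\|^2/2}\,|\det(I+B_f(z))|.
$$
Dividing by the standard Gaussian density gives $\rho_f$. ∎

Consequently, the outputs for $F+f$ and $F$ arise by applying the same map $\theta_F$ to a pair of laws with likelihood ratio $\rho_f$.

**Lemma 4.** Let $f,h$ be smooth, with $\|\nabla f\|\le\mu_0$ on $\mathcal C$ and $\nabla h(\mathcal C)$ bounded. Let $s\notin[0,1]$. Suppose $F+sf+h$ is admissible and, almost everywhere,
$$
|\det(I+B_f)|^s\le|\det(I+B_{sf+h})|.\tag{3}
$$
Then $\mathbb E\rho_f(g)^s\le\exp\big(s(s-1)\mu_0^2/2+G_{\nabla h(\mathcal C)}\big)$.

*Proof.* Put $u=u_f(z)$, $w=u_h(z)$ and $b=S_{sf+h}(z)=z+su+w$. Expanding the squares gives
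$$
-s\langle z,u\rangle-\tfrac s2\|u\|^2+\langle z,su+w\rangle+\tfrac12\|su+w\|^2
=\tfrac{s(s-1)}2\|u\|^2+\langle b,w\rangle-\tfrac12\|w\|^2 .
$$
Let $\Psi(b)=\exp\sup_{w\in\nabla h(\mathcal C)}\{\langle b,w\rangle-\|w\|^2/2\}$. By (3) and $s(s-1)>0$,
$$
\rho_f(z)^s\le e^{s(s-1)\mu_0^2/2}\,\rho_{sf+h}(z)\,\Psi(S_{sf+h}(z)).
$$
Take expectations, apply (2) to $sf+h$, and use Lemma 2. ∎

**Part (a).** Let $f=\ell(\cdot,x)$ be the added loss. The eigenvalues of $B_f$ lie in $[0,\kappa]$, so $\rho_f>0$. For $s\notin[0,1]$, set
$$
t=\frac{k^s-1}{\kappa},\qquad h=(t-s)f .
$$
The function $a\mapsto(1+a)^s$ is convex. It therefore lies below its chord $1+ta$ on $[0,\kappa]$, and $t-s=\phi(s)/\kappa\ge0$. Multiplying the chord inequality over the eigenvalues of $B_f$ proves (3).

Since $1+t\kappa=k^s$, the function $F+sf+h=F+tf$ is strongly convex with modulus $\Lambda\min\{1,k^s\}>0$. Also $G_{\nabla h(\mathcal C)}\le(t-s)W=m\phi(s)$. Lemma 4 gives
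$$
\log\mathbb E\rho_f^s\le s(s-1)\mu^2/2+m\phi(s).
$$
By post-processing, the choices $s=\alpha$ and $s=1-\alpha$ bound $(\alpha-1)\mathsf D_\alpha$ in the two directions. The first bound is the larger, because with $y=\frac12\log k$,
$$
\phi(\alpha)-\phi(1-\alpha)=2\sqrt k\,\big[\sinh((2\alpha-1)y)-(2\alpha-1)\sinh y\big]\ge0 .
$$

**Part (b).** Suppose $x\in D$ is replaced by $x'$, and let $f=\ell(\cdot,x')-\ell(\cdot,x)$. On $\mathcal C$ we have $\|\nabla f\|\le2\mu$ and $\|\nabla^2f\|\le\beta$. Moreover, $F+f$ is $\Lambda$-strongly convex. Take $s=\alpha\ge2$ and $h=\frac12\phi(s)\Lambda\|\cdot\|^2$.

For $|a|\le\kappa$, Taylor's formula gives
$$
|1+a|^s-1-sa=a^2s(s-1)\int_0^1(1-y)|1+ya|^{s-2}\,dy\le\frac{\phi(s)}{\kappa^2}a^2,
$$
since the integral is largest at $a=\kappa$. We have $\|B_f\|\le\kappa$ and
$$
B_f^2=M^{1/2}(\nabla^2f)M(\nabla^2f)M^{1/2}\preceq\kappa^2\Lambda M.
$$
Hence
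$$
0\preceq|I+B_f|^s\preceq I+sB_f+\phi(s)\Lambda M=I+B_{sf+h},
$$
and taking determinants proves (3).

Writing $F+sf+h=(F+f)+(s-1)f+h$ shows that its modulus of strong convexity is at least
$$
\Lambda\big(1-(s-1)\kappa+\phi(s)\big)=\Lambda(k^s-2s\kappa+\kappa).
$$
This is positive because $k^s\ge(1+s\kappa/2)^2\ge2s\kappa$. Finally, $G_{\nabla h(\mathcal C)}=\phi(s)\Lambda G_{\mathcal C}$. Lemma 4 with $\mu_0=2\mu$ proves the bound in one direction. Exchanging the two datasets proves the other. ∎

### A.2 Proof of Theorem 2

Theorem 1 gives the upper bounds. For the lower bounds, take a large integer $q$ and set
$$
a=\frac{\sqrt{2\pi}\,G-2/q}{q},\qquad\mathcal C=[-1/q,1/q]\times[0,a]^q,
$$
with coordinates $\theta_0,\dots,\theta_q$. An interval of length $l$ has width $l/\sqrt{2\pi}$, and widths add over products. So $G_{\mathcal C}=G$.

Let $D$ consist of $q^2$ records with loss $\frac\beta2\theta_0^2$. Let the extra record have loss
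$$
\ell_+(\theta)=-L_q\theta_0+\frac\beta2\sum_{i\ge1}\theta_i^2,\qquad L_q=\sqrt{L^2-\beta^2a^2q}\longrightarrow L .
$$
For large $q$, both losses satisfy Assumption 1.

Let $\iota\in\{0,1\}$ indicate whether the extra record is present. The objective is separable, so the output coordinates are independent.

- The variable $Z=(\Lambda+q^2\beta)\hat\theta_0/\sigma$ equals $(b_0+\iota L_q)/\sigma$, clipped at a level that tends to infinity. So $Z$ converges in law to $\mathcal N(\iota\mu,1)$.
- For $i\ge1$, we have $0<\hat\theta_i<a$ exactly when $0<b_i<(\Lambda+\iota\beta)a$. The number $N$ of such coordinates is binomial with $q$ trials, and its mean tends to $k^\iota m_0$, where $m_0=\Lambda G/\sigma$.

Thus $(Z,N)$ converges in law to $\mathcal N(\iota\mu,1)\otimes\mathrm{Poi}(k^\iota m_0)$. The Poisson likelihood ratio is $k^Ne^{-\kappa m_0}$, whose $\alpha$-th moment under $\mathrm{Poi}(m_0)$ is $e^{m_0\phi(\alpha)}$. The limits therefore have divergence $\alpha\mu^2/2+m_0\phi(\alpha)/(\alpha-1)$. Post-processing and lower semicontinuity give the claim.

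For replacement, compare $\ell_+$ with $\ell_-(\theta)=L\theta_0$. The limiting Gaussian means now differ by $2\mu$, and the Poisson laws are unchanged. ∎

## B Omitted Proofs in Section 5

### B.1 Proof of Theorem 3

We use the notation of Section A.1. Let $f$ be the added loss, $\rho=\rho_f$ and $u=u_f$. The matrix $B_f$ has rank at most $r$. List its nonzero eigenvalues, padded with zeros, as $a_1,\dots,a_r\in[0,\kappa]$. For every $t>-1/\kappa$, the function $F+tf$ is admissible. So (2) gives, for $z\sim\mathcal N(0,I)$,
$$
\mathbb E\Big[e^{-t\langle z,u\rangle-t^2\|u\|^2/2}\prod_{i=1}^r(1+ta_i)\Big]=\mathbb E\rho_{tf}=1.\tag{4}
$$

Given $z$, draw independent variables $\xi\sim\mathcal N(0,1)$, $E_i\sim\mathrm{Exp}(1)$ and $J_i\sim\mathrm{Bernoulli}(1-a_i/\kappa)$. The products $J_iE_i$ come from the classical self-decomposition of the exponential law [11]. With $\nu=\sqrt{\mu^2-\|u\|^2}$, define
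$$
Y=e^{\nu\xi-\nu^2/2}\prod_{i=1}^r\frac{k}{1+a_i}\,e^{-\kappa J_iE_i}.
$$
For $t>-1/\kappa$,
$$
\mathbb E[e^{-t\kappa J_iE_i}\mid z]=\frac{a_i}{\kappa}+\frac{1-a_i/\kappa}{1+t\kappa}=\frac{1+ta_i}{1+t\kappa}.
$$
Therefore
$$
\mathbb E[Y^t\mid z]=e^{t(t-1)\nu^2/2}\Big(\frac{k^t}{1+t\kappa}\Big)^r\prod_{i=1}^r\frac{1+ta_i}{(1+a_i)^t}.
$$
In particular, $\mathbb E[Y\mid z]=1$. Multiplying the last display by $\rho^t$ and using (4), we obtain
$$
\mathbb E(\rho Y)^t=e^{t(t-1)\mu^2/2}\Big(\frac{k^t}{1+t\kappa}\Big)^r\qquad(t>-1/\kappa).\tag{5}
$$

Under $(Z,X)\sim Q^*$, the ratio $\rho^*=dP^*/dQ^*$ equals $e^{\mu Z-\mu^2/2}k^re^{-\kappa X}$. Its $t$-th moment is also the right side of (5). Thus $\log(\rho Y)$ and $\log\rho^*$ have the same finite moment generating function near zero, and hence the same law.

For every convex $\Theta\ge0$, conditional Jensen now gives
$$
\mathbb E\Theta(\rho)\le\mathbb E\Theta(\rho Y)=\mathbb E\Theta(\rho^*).
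$$
Take $\Theta(y)=(y-e^\epsilon)_+$ and $\Theta(y)=(1-e^\epsilon y)_+$, and apply post-processing through $\theta_F$. ∎

### B.2 Proof of Corollary 1

Suppose an ordered pair $(P_1,P_0)$ has privacy loss $Z=\log(dP_1/dP_0)$ satisfying
$$
\log\mathbb E_{P_1}e^{yZ}\le\frac v2A(y),\qquad A(y)=y+\frac{y^2}{1-\kappa y},\qquad0<y<1/\kappa.\tag{6}
$$
Apply Markov's inequality with $y=w/(1+\kappa w)$ and $w=\sqrt{2\zeta/v}$. It gives $P_1(Z>v/2+\sqrt{2v\zeta}+\kappa\zeta)\le\delta$, which implies the claimed guarantee.

It remains to verify (6). The Gaussian term contributes $y(1+y)\mu^2/2\le\mu^2A(y)/2$.

If $m\le r$, use Theorem 1(a) at order $1+y$, together with
$$
\phi(1+y)=y(k\log k-\kappa)+k(k^y-1-y\log k)\le\frac{\kappa^2}2A(y).
$$
Here we used $k\log k-\kappa\le\kappa^2/2$, $\log k\le\kappa/\sqrt k$, and $e^w-1-w\le w^2/(2(1-w))$ for $0\le w<1$.

If $r<m$, Theorem 3 lets us work with $(P^*,Q^*)$. The two directions correspond to $t=1+y$ and $t=-y$ in (5), and
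$$
\log\frac{k^{1+y}}{1+(1+y)\kappa}=\int_0^\kappa\frac{y(1+y)a\,da}{(1+a)(1+(1+y)a)}\le\frac{\kappa^2}2A(y),
$$
$$
\log\frac{k^{-y}}{1-y\kappa}=y(\kappa-\log k)+\big(-y\kappa-\log(1-y\kappa)\big)\le\frac{\kappa^2}2A(y).
$$

Finally, (1) implies $v\le\epsilon^2/(8\zeta)$ and $\kappa\zeta\le\epsilon/4$. The privacy parameter is then at most $\epsilon/16+\epsilon/2+\epsilon/4<\epsilon$. ∎

### B.3 Proof of Theorem 4

Each privacy counterexample here and in Section C.2 compares an all-zero dataset with one that has a single nonzero loss. Their output laws are $Q$ and $P$, respectively. Records with zero loss do not affect the objective, so the examples apply to both notions of neighbors.

Under the hypotheses of part (b), set $T=\log((1-e^{-\epsilon})/\delta)$. Since $1-e^{-\epsilon}\ge\epsilon/2\ge\sqrt\delta$, we have $4\le\zeta/2\le T\le\zeta$. The next two lemmas assume these hypotheses on $\epsilon,\delta$. We write $\Phi$ for the standard normal distribution function.

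**Lemma 5.** Suppose $\mathsf H_\epsilon(Q\|P)\le\delta$.

(i) No event $E$ has both $Q(E)>e^{-T}$ and $P(E)\le e^{-2\epsilon}Q(E)$.

(ii) Suppose $Q$ and $P$ are the laws of $N\ge T$ i.i.d. signs with means $0$ and $\gamma\ge0$, respectively. Then $\gamma\sqrt{NT}\le14\epsilon$.

*Proof.* An event as in (i) would have $Q(E)-e^\epsilon P(E)>e^{-T}(1-e^{-\epsilon})=\delta$.

For (ii), form $j=\lfloor T/3\rfloor\ge T/6$ disjoint groups of $l=\lfloor N/j\rfloor\ge N/(2j)$ signs. Under $Q$, the sum $X$ of a group has $\mathbb EX^2=l$ and $\mathbb EX^4\le3l^2$. The Paley–Zygmund inequality and symmetry give $Q(X\le-\sqrt l/2)\ge3/32>e^{-3}$.

Let $E$ be the event that this occurs in every group, so $Q(E)>e^{-T}$. On $E$, the likelihood ratio of the signs $\xi_i$ in the groups is $\prod_i(1+\gamma\xi_i)\le e^{-\gamma j\sqrt l/2}$. Part (i) forces $\gamma j\sqrt l<4\epsilon$. Since $j\sqrt l\ge\sqrt{NT/12}$, the claim follows. ∎

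**Lemma 6.** Suppose Algorithm 1 is $(\epsilon,\delta)$-DP for linear losses on a centered cube of dimension $d\ge50T$. Then $\mu\le\sqrt d$ and $\mu\sqrt T\le21\epsilon$.

*Proof.* Use the loss $-Ld^{-1/2}\sum_i\theta_i$. The signs of the output coordinates are i.i.d. Their mean is $0$ under $Q$ and $\gamma=2\Phi(\mu/\sqrt d)-1$ under $P$. By Lemma 5, $\gamma\le14\epsilon/\sqrt{dT}\le14/\sqrt{800}<1/2$. Thus $\mu/\sqrt d\le1$. Concavity of $\Phi$ on $[0,1]$ gives $\gamma\ge0.68\mu/\sqrt d$, which proves the second claim. ∎

Lemma 6 proves the bound on $\sigma$. We now turn to $\Lambda$.

**The construction.** Fix $\tau>0$ and $0<\eta<1/2$. For a large integer $q$, let
$$
a=\frac{\tau\sigma}{\Lambda\sqrt{2\log q}},\qquad\Delta=\Big\{\theta\in\mathbb R^q:\theta\ge0,\ \sum_i\theta_i\le a\Big\}.
$$
Choose a continuous $\omega:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1/2]$ and has $\int_0^1\omega=\eta$. Define $h$ by $h(0)=h'(0)=0$ and $h''(y)=\beta\omega(y/a)$. Then $h'(a)=\eta\beta a$.

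Let $\mathcal C=\Delta^r$, and let the loss be the sum of $h$ over all $rq$ coordinates. It is convex and $\beta$-smooth. In each block at most one coordinate exceeds $a/2$. So on $\mathcal C$ the Hessian has rank at most $r$, and the gradient has norm at most $\sqrt r\beta a/2$. The latter is below $L$ for large $q$.

**The distinguishing event.** Let $\iota\in\{0,1\}$ indicate whether this loss is present. The output blocks are independent. By the first-order optimality condition on $\Delta$, a block equals the vertex $ae_i$ exactly when its noise satisfies
$$
b_i-\max\{0,\max_{j\ne i}b_j\}\ \ge\ \Lambda a+\iota h'(a)=\frac{(1+\iota\eta\kappa)\tau\sigma}{\sqrt{2\log q}}.
$$
For $q$ independent standard Gaussians, the gap between the two largest, multiplied by $\sqrt{2\log q}$, converges in law to $\mathrm{Exp}(1)$ [15, Chapters 1–2]. The second largest is positive with probability tending to one. So the probability that a block is a nonzero vertex tends to
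$$
e^{-\tau}\ \text{ under }Q,\qquad e^{-(1+\eta\kappa)\tau}\ \text{ under }P.\tag{7}
$$
The vector of the $r$ vertex indicators takes finitely many values, so its limiting laws inherit the DP inequalities.

**Part (a).** For one block, (7) gives $\delta\ge e^{-\tau}(1-e^{\epsilon-\eta\kappa\tau})$. Let $\eta\uparrow1/2$.

**Part (b).** By Lemma 5(i) and (7), $\eta\kappa\tau<2\epsilon$ whenever $\tau<T$ and $\eta<1/2$. Hence $\kappa T\le4\epsilon$, and in particular $\kappa\le1$.

If $r<T$, this already gives $\kappa\sqrt{rT}\le4\epsilon$. If $r\ge T$, take $\tau=\log2$ and $\eta=1/4$. Give a block the sign $-1$ if it is a nonzero vertex, and $+1$ otherwise. The limiting means are $0$ and $\gamma=1-2^{-\kappa/4}\ge\kappa/8$. Lemma 5(ii) gives $\kappa\sqrt{rT}\le112\epsilon$.

In both cases $\kappa(T+\sqrt{rT})\le116\epsilon$. Since $T\ge\zeta/2$, the proof is complete. ∎

## C Omitted Proofs in Section 6

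### C.1 Proof of Theorem 5

Let $\theta^*$ minimize $\hat{\mathcal L}$ over $\mathcal C$. Optimality of $\hat\theta$ gives
$$
n\big(\hat{\mathcal L}(\hat\theta)-\hat{\mathcal L}(\theta^*)\big)\le\langle b,\hat\theta-\theta^*\rangle+\tfrac\Lambda2\|\theta^*\|^2 .
$$
So the expected excess empirical risk is at most $(\sigma G_{\mathcal C}+\Lambda R^2/2)/n$.

Given bounds $\bar G\ge G_{\mathcal C}$ and $\bar W\ge W$, choose
$$
\sigma=\frac{4\sqrt\zeta}{\epsilon}\max\Big\{L,\ R\sqrt{\beta\bar W/\bar G}\Big\},\qquad
\Lambda=\frac{\sigma\bar G}{R^2}+\frac{4\beta\zeta}{\epsilon}.
$$
Then $\Lambda\sigma\ge16\beta\bar W\zeta/\epsilon^2$, so (1) holds. The risk is at most
$$
\frac{3\sigma\bar G}{2n}+\frac{2KLR\zeta}{n\epsilon}.
$$
The choices $(\bar G,\bar W)=(G_{\mathcal C},\beta G_{\mathcal C})$ and $(\bar G,\bar W)=(R\sqrt d,L\sqrt d)$ give the two terms in the minimum.

Increasing $\Lambda$ by $L\sqrt n/R$ preserves (1) and adds $LR/(2\sqrt n)$ to the bound. For fixed $b$, replacing one record moves $\hat\theta$ by at most $2L/\Lambda$, by strong convexity. The algorithm is therefore $2L^2/\Lambda$-uniformly stable, so its expected generalization gap is at most $2L^2/\Lambda\le2LR/\sqrt n$ [4]. Finally, $\mathbb E\min_{\mathcal C}\hat{\mathcal L}$ is at most the minimum population risk. ∎

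### C.2 Proof of Theorem 6

Write $\mathcal C=[-a_0,a_0]^d$ with $a_0=R/(2\sqrt d)$, and let $T$ be as in Section B.3.

**Step 1: the error caused by given parameters.** Let $y=\min\{nL/\sqrt d,\ \sigma+\Lambda a_0/2\}$. Give all $n$ records the $L$-Lipschitz loss $-\frac yn\sum_i\theta_i$. Then $\hat\theta_i$ is $(y+b_i)/\Lambda$ clipped to $[-a_0,a_0]$. With probability $\Phi(-1)>1/7$ we have $b_i\le-\sigma$, and then $\hat\theta_i\le a_0/2$. The expected excess risk is therefore at least
$$
\frac{y\,d\,a_0}{14n}=\frac{R}{28n}\min\{nL,\ \sigma\sqrt d+\Lambda R/4\}.
$$
It remains to prove that privacy forces
$$
\sigma\sqrt d+\Lambda R\ge cL\sqrt{(1+K)dT}/\epsilon.\tag{8}
$$
For $K\le4$ this follows from Lemma 6. Assume from now on that $K>4$.

**Step 2: a constraint imposed by privacy.** Let $a=2L/(\beta\sqrt d)<a_0$. Let $h$ be the even function with $h(0)=0$ and $h''(y)=\beta(1-|y|/a)_+$. Then $|h'|\le h'(a)=L/\sqrt d$, so the loss $\sum_ih(\theta_i)$ satisfies Assumption 1.

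Call coordinate $i$ *small* if $|\hat\theta_i|<a$, and put $w=\Lambda a/\sigma$. Coordinates are small independently, with probability
$$
p=2\Phi(w)-1\ \text{ under }Q,\qquad p'=2\Phi(w+\mu/\sqrt d)-1\ \text{ under }P .
$$
Let $A_0=30000$ and $j=\lceil A_0\epsilon^2/(\mu^2T)\rceil$. By Lemma 6, $j\le2A_0\epsilon^2/(\mu^2T)$. We claim that
$$
w>\frac1{2j}\qquad\text{or}\qquad d<51Tj.\tag{9}
$$

Suppose both fail. Then $p\le w\le1/(2j)$, so $(1-p)^j\ge1/2$. Since $w+\mu/\sqrt d\le3/2$,
$$
p'-p\ge2\Phi'(3/2)\,\frac{\mu}{\sqrt d}\ge\frac{\mu}{4\sqrt d}.
$$
Form $N=\lfloor d/j\rfloor\ge\max\{50T,\ d/(2j)\}$ disjoint blocks of $j$ coordinates. For each block, toss an independent coin with success probability $1/(2(1-p)^j)$. Give the block the sign $-1$ if it has no small coordinate and its coin succeeds, and $+1$ otherwise.

These signs are a post-processing of the output. They are i.i.d. and uniform under $Q$. Under $P$ they are i.i.d. with mean
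$$
\gamma=1-\Big(\frac{1-p'}{1-p}\Big)^j\ge1-e^{-j\mu/(4\sqrt d)}\ge\frac12\min\Big\{1,\frac{j\mu}{4\sqrt d}\Big\}.
$$
Lemma 5(ii) gives $\gamma\le14\epsilon/\sqrt{NT}<1/2$. Hence
$$
\frac{j\mu}{8\sqrt d}\le14\epsilon\sqrt{\frac{2j}{dT}},
$$
that is, $j\mu^2T\le25088\,\epsilon^2$. This contradicts the definition of $j$ and proves (9).

**Step 3: conclusion.** If the first alternative in (9) holds, then
$$
\Lambda\sigma>\frac{\sigma^2}{2ja}\ge\frac{\beta L\sqrt d\,T}{8A_0\epsilon^2}.
$$
By the AM–GM inequality, $\sigma\sqrt d+\Lambda R\ge2(\Lambda\sigma R\sqrt d)^{1/2}\ge cL\sqrt{KdT}/\epsilon$.

If the second holds, then $d<102A_0\epsilon^2/\mu^2$. So $\sigma\sqrt d\ge cLd/\epsilon\ge cL\sqrt{KdT}/\epsilon$, where we used $d\ge KT$.

In both cases (8) follows. Together with Step 1 and $T\ge\zeta/2$, this proves the theorem. ∎
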